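# Secure state estimation over Markov channels with finitely many gains: sharp thresholds for almost every plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor observes an unstable linear plant and transmits each measurement with probability $\lambda$. A user and an eavesdropper listen over finite-state Markov channels. We ask what a receiver loses by replacing the Kalman filter with a table of $K$ precomputed gains, selected by any causal rule from the history of its link. Let $\lambda_K$ and $\lambda_c$ be the critical values of $\lambda$ for bounded mean square error with the best such table and with the Kalman filter. We assume that $\lambda_c<1$, that the plant is detectable, and that no quotient of distinct eigenvalues of modulus at least one is a root of unity. If the output matrix is injective on the dominant spectral subspace, then $\lambda_K=\lambda_c$ for all large $K$. If there is a single output and the dominant eigenvalues form one simple complex pair, then $\lambda_K>\lambda_c$ for every $K$, and
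$$\limsup_{K\to\infty}K^2\Big(\frac{\lambda_K}{\lambda_c}-1\Big)=\frac{\sqrt\pi}{12}\Big(\frac{\Gamma(1/6)}{\Gamma(2/3)}\Big)^3\approx10.26 .$$
For almost every eigenvalue angle this is a limit. The constant depends neither on the plant nor on the channel. The two cases cover almost every plant, and we derive their consequences for secrecy.

## I. Introduction

In a wireless networked control system, measurements can be lost on their way to the estimator and can be overheard. Tsiamis, Gatsis and Pappas [2] showed that the first effect can be used against the second. Withholding packets at random can make an eavesdropper's mean square error (MSE) diverge while the user's stays bounded. Impicciatore, Tsiamis, Zacchia Lun, D'Innocenzo and Pappas [1] studied this mechanism over finite-state Markov channels (FSMCs). Since the Kalman gains cannot all be stored, they restricted both receivers to one precomputed gain per channel mode.

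This restriction affects what secrecy means. An eavesdropper who stores a few more gains may track the plant, and a user who stores too few may fail to. It is therefore natural to ask how the critical transmission probability depends on the number of stored gains.

The two extremes are known. Sinopoli et al. [3] established the critical value of the Kalman filter. It was computed for memoryless links in [4], [5], and for Markov links in [6], [7]. For a constant gain, one output and a memoryless link, the threshold is governed by the product of the unstable eigenvalues and is in general worse [8]. Intermediate filters were introduced by Smith and Seiler [9], whose gains depend on a finite loss history. Dolz et al. [10] and Costa and de Saporta [11] give designs that trade the number of gains against accuracy. Optimal quantization has also been used to precompute approximate Kalman–Bucy gains [12]. To our knowledge, earlier work determines neither when a finite table reaches the Kalman threshold nor how fast the best tables approach it.

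### A. Paper contribution

We answer both questions for almost every unstable plant, in any dimension, over any ergodic FSMC whose Kalman threshold is below one (Theorem 1).

If the output matrix is injective on the dominant spectral subspace, one finite table is stable wherever the Kalman filter is. If a single output observes a dominant complex pair, no finite table has this property. For almost every angle of the pair, the best table of $K$ gains then has, to leading order, the threshold of a Kalman filter that discards a further fraction $10.26/K^2$ of its packets.

The filters we construct are driven by finite automata. The converse allows selection rules with unlimited memory of the link history. Corollary 1 translates these results into secrecy guarantees.

### B. Notation and preliminaries

A prime denotes transposition, $\rho(\cdot)$ the spectral radius, and $\|t\|_{\mathbb Z}$ the distance from $t$ to the nearest integer. The letter $C$ denotes positive constants that may change from line to line.

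The irrationality exponent of an irrational $\theta$ is the supremum of those $\mu$ for which $|\theta-p/q|<q^{-\mu}$ has infinitely many rational solutions. It equals $2$ for almost every $\theta$. The continued fraction convergents satisfy $|\theta-p_j/q_j|<1/(q_jq_{j+1})$.

Besides Weyl's equidistribution theorem, we use two published results.

* *Skolem–Mahler–Lech theorem* [13]. If a real linear recurrence sequence has infinitely many zeros, then it vanishes on an infinite arithmetic progression.
* *High-resolution quantization* (Bennett, Panter–Dite, Zador; see [14, Thm. 6.2]). If $f\ge0$ is bounded, measurable and compactly supported on $\mathbb R$, then
$$\lim_{K\to\infty}K^2\inf_{|\mathcal K|\le K}\int \operatorname{dist}(t,\mathcal K)^2f(t)\,dt=\frac1{12}\Big(\int f^{1/3}\Big)^3. \tag{1}$$

### C. Paper organization

Section II gives the model, and Section III the filters and the secrecy notion. Section IV states and proves the main result. Section V applies it to the eavesdropper, and Section VI gives an example. Three technical lemmas are proved in the appendix.

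## II. Problem formulation

As in [1], the plant is
$$x(k+1)=Ax(k)+w(k),\qquad y(k)=Lx(k)+v(k),$$
with $x(k)\in\mathbb R^n$ and $y(k)\in\mathbb R^{n_y}$. The vectors $x(0),w(k),v(k)$ are independent, centered and Gaussian, with covariances $\Sigma_0,Q,R\succ0$. We write $\rho=\rho(A)$.

**Assumption 1.** We have $\rho>1$, the pair $(A,L)$ is detectable, and no quotient of two distinct eigenvalues of modulus at least one is a root of unity.

The *dominant subspace* $E\subset\mathbb R^n$ is the spectral subspace belonging to the eigenvalues of modulus $\rho$.

### A. Secrecy mechanism and wireless link

The sensor transmits $y(k)$ with probability $\lambda$, independently over time. Each receiver has its own link. We add a subscript $u$ or $e$ only when the user and the eavesdropper are compared.

The mode $\eta(k)$ of a link is an irreducible aperiodic Markov chain on $\{1,\dots,N\}$ with transition matrix $P$. A packet sent in mode $m$ arrives with probability $\gamma_m$. Let $\varphi(k)\in\{0,1\}$ indicate that $y(k)$ is received. Given $\eta$, the variables $\varphi(k)$ are independent with means $\lambda\gamma_{\eta(k)}$. The pair $(\eta,\varphi)$ is independent of the plant and is observed by the receiver.

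### B. Probabilistic framework

Put
$$D=\operatorname{diag}(\gamma_1,\dots,\gamma_N),\qquad T_\lambda=P(I-\lambda D),\qquad r(\lambda)=\rho(T_\lambda).$$

**Assumption 2.** $\rho^2r(1)<1$.

For $\lambda<1$ the matrix $T_\lambda$ is primitive. Let $\chi,\tilde\chi>0$ be its right and left Perron vectors, with $\tilde\chi'\chi=1$. Then $dr/d\lambda=-\tilde\chi'PD\chi<0$. Since $r(0)=1$, there is a unique $\lambda_c\in(0,1)$ with
$$\rho^2r(\lambda_c)=1 .$$
Comparing the all-ones vector with $\chi$ gives, for $\lambda<1$,
$$C^{-1}r(\lambda)^g\le\mathbb P\big(\varphi(k+1)=\dots=\varphi(k+g)=0\mid\eta(k)\big)\le Cr(\lambda)^g. \tag{2}$$
The probability in (2) is nonincreasing in $\lambda$.

For $\lambda\le\lambda_c$, the MSE of every estimator tends to infinity, by the argument of [3] and [1, Prop. 2]. Indeed, the Kalman filter is optimal, and its prediction covariance satisfies $\Sigma(k+1)\succeq(1-\varphi(k))A\Sigma(k)A'+Q$. Hence $\mathbb E\operatorname{tr}\Sigma(k)\ge C^{-1}\sum_{g<k}(\rho^2r(\lambda))^g$. The number $\lambda_c$ is the Kalman threshold familiar from [6], [7]. For the plants treated here, Kalman stability above $\lambda_c$ also follows from Theorem 1.

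**Remark 1.** Theorem 1 of [1] expresses secrecy through the mean reception rates alone. We do not use it, because it can fail for links with memory. Take a scalar plant with $A^2=3/2$ and $\lambda=1$. A memoryless user with $\gamma=0.4$ has bounded MSE. Give the eavesdropper two modes, with $\gamma=(0,1)$ and probability $0.7$ of staying in each mode. Its mean rate $0.5$ is the larger one, yet $\rho^2r(1)=1.05$ and its MSE diverges.

## III. Mean square secrecy with finitely many gains

**Definition 1.** A *$K$-gain filter* has the form
$$\hat x(k)=\bar x(k)+\varphi(k)G(k)\big[y(k)-L\bar x(k)\big],\qquad \bar x(k+1)=A\hat x(k),\qquad\bar x(0)=0 .$$
The gain $G(k)$ is zero or belongs to a fixed table of at most $K$ matrices. It may be any function of $k$, of $(\eta(t),\varphi(t))_{t\le k}$, and of an independent random seed. The filter is *stable* if its MSE $\mathbb E|x(k)-\bar x(k)|^2$ is bounded.

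As in [1], [9]–[11], the choice of gain does not depend on the measured values. The stationary filter of [1] is an $N$-gain filter. Define
$$\lambda_K=\inf\{\lambda\in[0,1]:\text{some $K$-gain filter is stable}\},\qquad\inf\emptyset=\infty .$$
A receiver can simulate any smaller $\lambda$ by discarding packets at random. So a stable $K$-gain filter exists for every $\lambda\in(\lambda_K,1]$. Also $\lambda_K\ge\lambda_{K+1}\ge\lambda_c$.

**Definition 2.** The parameter $\lambda$ achieves *$(K_u,K_e)$-secrecy* if the user has a stable $K_u$-gain filter and the MSE of every $K_e$-gain filter of the eavesdropper tends to infinity. For $K_e=\infty$ we require this of every estimator of the eavesdropper.

## IV. Main result

Let
$$c_*=\frac1{12\pi}\Big(\int_{\mathbb R}\frac{dt}{(1+t^2)^{2/3}}\Big)^3=\frac{\sqrt\pi}{12}\Big(\frac{\Gamma(1/6)}{\Gamma(2/3)}\Big)^3\approx10.26 .$$

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

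*(a) If $L$ is injective on $E$, there are a finite $K_0$ and a single $K_0$-gain filter that is stable for all $\lambda\in(\lambda_c,1]$. Thus $\lambda_K=\lambda_c$ for $K\ge K_0$.*

*(b) Suppose that $n_y=1$, that $\dim E=2$, and that the dominant eigenvalues $\rho e^{\pm i\pi\theta}$ are not real. Then $\lambda_K>\lambda_c$ for every $K$, and*
$$\limsup_{K\to\infty}K^2\Big(\frac{\lambda_K}{\lambda_c}-1\Big)=c_* . \tag{3}$$
*If moreover $\theta$ has irrationality exponent less than $3$, then (3) is a limit. In that case, for each $c\in(0,c_*)$ and all large $K$, the MSE of every $K$-gain filter diverges exponentially whenever $\lambda\le\lambda_c(1+c/K^2)$.*

**Remark 2.** In (b), Assumption 1 makes $\theta$ irrational. For Lebesgue-almost every $(A,L)$ with $\rho>1$, Assumption 1 holds and $E$ is either a line or a plane carrying a complex pair. For almost all of these plants, either (a) applies, or (b) applies with irrationality exponent $2$.

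**Remark 3.** The idea behind (b) is easiest to see in the plane. One reception confines the error to the line $\ker L$. This line then rotates through some angle $\psi$, and the gain that cancels the error at the next reception is determined by $\cot\psi$. A table is thus a quantizer for $\cot\psi$. Near $\lambda_c$, long gaps dominate the MSE and $\psi$ is equidistributed. The best quantizer leaves a fraction $c_*/K^2$ of the squared error, which has the same effect as losing that fraction of the packets.

*Proof of Theorem 1.* Write $\mathbb R^n=E\oplus F$ and $A=\operatorname{diag}(A_E,B)$, with $\rho(B)<\rho$. The components of a vector $z$ are $z_E$ and $z_F$. The transition matrix of the error $x-\hat x$ is
$$\Phi(k,j)=(I-\varphi(k)G(k)L)A\cdots(I-\varphi(j+1)G(j+1)L)A .$$

In case (b), let $u(\psi)=(\sin\psi,\cos\psi)'\in E$. Detectability gives $L|_E\neq0$, so we can choose coordinates on $E$ in which
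$$Au(\psi)=\rho\,u(\psi+\pi\theta),\qquad Lu(\psi)=\sin\psi .$$
The gain $G[\kappa]=(1,\kappa)'\in E$ satisfies $LG[\kappa]=1$ and
$$(I-G[\kappa]L)A^gu(0)=\rho^g\,(\cos g\pi\theta-\kappa\sin g\pi\theta)\,u(0). \tag{4}$$

**Step 1: a construction for both cases, and proof of (a).** In this construction we may assume that all eigenvalues have modulus at least one. Otherwise we use gains with range in the corresponding spectral subspace. The stable part of the state is then estimated by zero. It acts as extra measurement noise of bounded variance, independent of the link, which Lemma 1 allows.

We claim that, for $z\ne0$, the equation $LA^gz=0$ has finitely many solutions $g\ge0$. If not, apply the Skolem–Mahler–Lech theorem to $|LA^gz|^2$. Since $A$ is invertible, $(A^d,L)$ is unobservable for some $d\ge1$. By Assumption 1, every eigenvector of $A^d$ is an eigenvector of $A$. This contradicts detectability.

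Let $W_1,\dots,W_n$ be integers, to be chosen below. Define subspaces $Z_0\subset Z$ and gains $G_g$, $g\ge0$, all with range in $E$.

* In case (a), let $Z=\mathbb R^n$ and $Z_0=E$. All $G_g$ equal one gain $G_0$ for which $G_0L$ is the identity on $E$.
* In case (b), let $Z=\ker L$, $Z_0=\mathbb Ru(0)$ and $G_g=G[\kappa_g]$. Here $\kappa_0=0$ and $\kappa_g=\cot g\pi\theta$ for $1\le g\le W_1$. The remaining $\kappa_g$ take finitely many values and are chosen in Step 3.

In both cases, $z\mapsto z_F$ identifies $Z/Z_0$ with $F$. Also $(I-G_gL)A^g$ annihilates $Z_0$ for $1\le g\le W_1$.

The filter ignores any packet at time $0$ and then runs in cycles. Each cycle consists of the following stages.

*Stage 1.* Wait for the next reception, say $g$ slots later, and apply $G_g$. If $g>W_1$, abort the cycle. Otherwise put $Y_1=(I-G_gL)A^gZ$, so that $\dim Y_1\le\dim F$.

*Stage $j+1$.* If $Y_j=0$, the cycle is already complete. Otherwise wait for the first reception whose delay $g$ from the end of stage $j$ satisfies $LA^gY_j\ne0$. Ignore the other receptions.

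* If $g>W_{j+1}$, apply $G_0$ and abort the cycle.
* Otherwise pick $z\in A^gY_j$ with $Lz\neq0$ and apply $G=z(Lz)'/|Lz|^2$. The matrix $I-GL$ annihilates $z$. Hence $Y_{j+1}=(I-GL)A^gY_j$ has smaller dimension than $Y_j$.

A new cycle starts as soon as the previous one is completed or aborted. A cycle has at most $n$ stages. Only finitely many subspaces $Y_j$ and gains occur. By the claim, once a stage has lasted longer than a fixed bound, any reception ends it.

Let $\lambda>\lambda_c$, and apply (2) at a parameter strictly between $\lambda_c$ and $\lambda$. It shows that condition (i) of Lemma 1 holds. Condition (ii) holds too. In case (b) this follows from (4) and from the fact that every cycle ends with a gain satisfying $LG=1$.

Let $\Psi$ be the map that one cycle induces on $Z/Z_0\cong F$. It is zero for a completed cycle. Suppose the cycle is aborted at stage $j$ after a delay $g$. The last gain has range in $E$ and does not change the $F$-component, so $\|\Psi\|\le C_j\|B^g\|$. By (2) at $\lambda_c$, this event has conditional probability at most $C_j\rho^{-2g}$. The constant $C_j$ depends only on the plant, the link and $W_1,\dots,W_{j-1}$. Therefore, conditionally on the history before the cycle,
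$$\mathbb E\|\Psi\|^2\le\sum_{j=1}^nC_j^3\sum_{g>W_j}\rho^{-2g}\|B^g\|^2 .$$
Since $\rho(B)<\rho$, we can choose $W_1,W_2,\dots,W_n$ in this order so that the right side is at most $1/2$. This gives the second inequality in condition (iii) of Lemma 1.

The integers $W_j$ and the gains of stages $2,\dots,n$ depend neither on $\lambda>\lambda_c$ nor on the values $\kappa_g$ with $g>W_1$.

In case (a), every cycle annihilates $Z_0$, so the first inequality in (iii) is trivial. Lemma 1 now proves (a).

**Step 2: the weight of a gap.** From now on we are in case (b). Fix $c>0$ and put
$$\lambda=\lambda_c(1+c/K^2),\qquad\delta=1-\rho^2r(\lambda).$$
Start in mode $m$. Let $\tau$ be the delay to the next reception and $m'$ the mode at that reception. Define
$$\omega_g(m)=\frac{\rho^{2g}}{\chi_m}\,\mathbb E\big[\chi_{m'}\mathbf 1_{\{\tau=g\}}\big]=\frac{\rho^{2g}}{\chi_m}\big[T_\lambda^{g-1}\lambda PD\chi\big]_m .$$
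As $g\to\infty$, we have $T_\lambda^g/r(\lambda)^g\to\chi\tilde\chi'$ uniformly for $\lambda$ near $\lambda_c$. Thus $\omega_g(m)=(b+o(1))(1-\delta)^g$ as $g,K\to\infty$, where
$$b=\frac{\lambda\,\tilde\chi'PD\chi}{r}\Big|_{\lambda_c}=-\frac{\lambda}{r}\frac{dr}{d\lambda}\Big|_{\lambda_c}>0 .$$
Expanding $r$ at $\lambda_c$ gives $K^2\delta\to bc$, with the same $b$. The channel therefore cancels:
$$\omega_g(m)=(1+o(1))\,\frac{K^2}{c}\,\delta(1-\delta)^g\qquad(K\to\infty), \tag{5}$$
uniformly in $m$ and in $g\ge\sqrt K$.

**Step 3: sufficiency in (b).** Let $c>c_*$, let $\varepsilon>0$ be small, and take $K\ge W_1^2$ large. Lemma 2 supplies a set $\mathcal K$ of at most $\lfloor(1-\varepsilon)K\rfloor$ points. Complete the filter of Step 1 as follows.

* For $g\le\sqrt K$, take $\kappa_g=\cot g\pi\theta$.
* For $\sqrt K<g\le K^3$, take the point of $\mathcal K$ nearest to $\cot g\pi\theta$.
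* For $g>K^3$, take $\kappa_g=0$.

The table has at most $(1-\varepsilon)K+\sqrt K+C\le K$ gains. By (4), the first expectation in Lemma 1(iii), divided by $\chi_m$, equals
$$\sum_{g>\sqrt K}\omega_g(m)(\cos g\pi\theta-\kappa_g\sin g\pi\theta)^2 .$$
By (5) and Lemma 2, this is at most
$$(1+o(1))\frac{K^2}{c}\Big[\frac{c_*+\varepsilon}{(1-\varepsilon)^2K^2}+(1-\delta)^{K^3}\Big],$$
which is less than one for small $\varepsilon$ and large $K$. The filter is stable by Lemma 1. So the upper limit in (3) is at most $c_*$.

**Step 4: necessity in (b).** We return to the full plant, including its stable modes. Let $c<c_*$. Let $K\to\infty$ along a sequence for which $\theta$ has convergent denominators $q=q(K)$ with
$$K/q\to0,\qquad q/K^2\to0 . \tag{6}$$
Take any $K$-gain filter and condition on its seed. All bounds below are uniform in the seed.

Put $z(k)=\Phi(k,0)u(0)$. A correction at time $0$ fixes $u(0)$, because $Lu(0)=0$. Also $\Sigma_0\succ0$, and $x(0)$ is independent of the noises and the gains. Hence
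$$\mathbb E|x(k+1)-\bar x(k+1)|^2\ge C^{-1}\,\mathbb E|z_E(k)|^2. \tag{7}$$

Let $\tau_0=0$, and let $\tau_1<\tau_2<\cdots$ be the later reception times. Put $H=K^3$ and
$$V_j=\chi_{\eta(\tau_j)}\,|z_E(\tau_j)|^2\,\mathbf 1\{\tau_i-\tau_{i-1}\le H\text{ for }1\le i\le j\}.$$
If $V_j>0$, write $z(\tau_j)=a\,(u(\psi_0)+f)$ with $a>0$ and $f\in F$. Suppose the next reception comes after $g$ slots and uses the gain $G$. Then
$$z_E(\tau_{j+1})=a\rho^g\big[u(\psi_g)-G_E(\sin\psi_g+s_g)\big],$$
where $\psi_g=\psi_0+g\pi\theta$ and $s_g=\rho^{-g}LB^gf$. Whichever gain is selected, the squared norm of the bracket is at least the number $h_g$ of Lemma 3. By that lemma and (5),
$$\mathbb E[V_{j+1}\mid\text{history up to }\tau_j]\ge V_j\sum_{K\le g\le H}\omega_g(\eta(\tau_j))\,h_g\ge\Big(\frac{c_*}{c}-o(1)\Big)V_j .$$
So for large $K$ there is $\alpha>1$ such that $\alpha^{-j}V_j$ is a submartingale.

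Fix such a $K$. For $k\ge H$, let $J$ be the first $j$ with $\tau_j>k-H$. This is a bounded stopping time. On $\{V_J>0\}$ we have $\tau_J\le k$ and $J>k/H-1$. Optional stopping gives
$$\mathbb EV_J\ge\alpha^{k/H-1}\min_m\chi_m .$$
With conditional probability at least $(1-\lambda)^H$, nothing is received in $(\tau_J,k]$. In that event $|z_E(k)|\ge|z_E(\tau_J)|$. By (7), the MSE diverges exponentially. The same holds for every smaller $\lambda$, since a smaller $\lambda$ can be simulated.

It remains to arrange (6). For any irrational $\theta$, it holds along $K=\lfloor q_j^{2/3}\rfloor$. This proves (3). Since $\lambda_K$ is nonincreasing, it also proves $\lambda_K>\lambda_c$ for all $K$.

If the irrationality exponent is less than $3$, then $q_{j+1}\le q_j^{2-\varepsilon}$ for some $\varepsilon>0$ and all large $j$. The first convergent denominator exceeding $K\log K$ then satisfies (6) along all integers $K$. This proves the remaining assertions. ∎

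## V. Eavesdropper characterization

Let $\lambda_{u,c}$ and $\lambda_{e,c}$ be the Kalman thresholds of the two links.

**Corollary 1.** *Let Assumption 1 hold, let both links satisfy Assumption 2, and let the plant be as in Theorem 1(a) or (b).*

1. *Some $\lambda$ achieves $(K,\infty)$-secrecy for some finite $K$ if and only if $\lambda_{u,c}<\lambda_{e,c}$. In case (a), one table works for all $\lambda\in(\lambda_{u,c},\lambda_{e,c}]$.*
2. *In case (b) with irrationality exponent less than $3$, fix the plant and the user's link. Let $\Delta=\lambda_{e,c}/\lambda_{u,c}-1$ decrease to $0$. The least $K$ for which $(K,\infty)$-secrecy is achievable is $(1+o(1))\sqrt{c_*/\Delta}$.*
3. *Suppose $\lambda_{u,c}=\lambda_{e,c}$, as for identical links. In case (a), $(K_u,K_e)$-secrecy is impossible for all large $K_e$, whatever $K_u$ is. In case (b) with irrationality exponent less than $3$, and for fixed $\varepsilon>0$, it is achievable whenever $K_e$ is large and $K_u\ge(1+\varepsilon)K_e$.*

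*Proof.* By Section II-B and Theorem 1, all estimators of the eavesdropper diverge exactly when $\lambda\le\lambda_{e,c}$. So $(K,\infty)$-secrecy is achievable if $\lambda_{u,K}<\lambda_{e,c}$. It is not achievable if $\lambda_{u,K}>\lambda_{e,c}$ or if $\lambda_{u,c}\ge\lambda_{e,c}$. Parts 1 and 2 now follow from Theorem 1.

For part 3 in case (a), the user needs $\lambda>\lambda_{u,c}$, and one fixed table then gives the eavesdropper bounded MSE. In case (b), take $\lambda=\lambda_{e,c}(1+c/K_e^2)$ with $c_*/(1+\varepsilon)^2<c<c_*$, and apply Theorem 1(b) to each link. ∎

## VI. Example

The table in case (a) can be very small. Let $A=\operatorname{diag}(2,\sqrt2)$ and $L=(1,1)$. Consider a memoryless link with loss probability $p=1-\lambda\gamma$. The Riccati recursion of [1] then reduces to the modified Riccati recursion of [3]. Its critical loss probability is $1/|\det A|^2=1/8$ [8]. That of the Kalman filter is $1/4$.

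Use the gain $(\kappa,1-\kappa)'$, with $\kappa=2+\sqrt2$ after a gap of one slot, $\kappa=2$ after a gap of two slots, and $\kappa=1$ otherwise. Over a gap $g$, an error in $\ker L$ is multiplied by $2^g-\kappa(2^g-2^{g/2})$. This factor is $0$ for $g\le2$ and $2^{g/2}$ for $g\geq3$. Its mean square is
$$\sum_{g\ge3}(1-p)p^{g-1}2^g=\frac{8p^2(1-p)}{1-2p}<\frac34\qquad(p<1/4).$$
By Lemma 1 with $Z_0=Z=\ker L$, these three gains are stable for all $p<1/4$.

Now take $\gamma_u=1$ and $\gamma_e=0.8$. The choice $\lambda=1$ achieves secrecy in the sense of [1], since $0.2>1/8$. Yet an eavesdropper with three gains has bounded MSE. Secrecy against every estimator holds exactly for $3/4<\lambda\le15/16$, and the same three gains serve the user throughout this interval.

## VII. Conclusion

For almost every unstable plant, a finite gain table either reaches the Kalman threshold exactly or misses it by a relative amount asymptotic to $c_*/K^2$. In the first case, a bound on the eavesdropper's table stops providing secrecy beyond a fixed size. In the second case, a larger table gives the user an advantage even over an identical link.

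We have not treated plants outside cases (a) and (b), such as a dominant Jordan block observed through one output. We also leave open the lower limit in (3) for irrationality exponents of $3$ or more.

## Appendix

**Lemma 1.** *Consider a filter with a finite table and no seed. Let $0=t_0<t_1<\cdots$ be stopping times for the link history $(\mathcal F_k)$. Call $(t_i,t_{i+1}]$ a cycle, and put $\Phi_i=\Phi(t_{i+1},t_i)$. Assume the following.*

*(i) A cycle contains at most $n$ nonzero corrections. There is $r_1<\rho^{-2}$ such that, given any $\mathcal F_k$, the time to the next cycle end is at least $g$ with probability at most $Cr_1^g$.*

*(ii) There are subspaces $Z_0\subset Z$ such that $\Phi_iZ_0\subset Z_0$, and $\Phi(t_{i+1},j)$ has range in $Z$ for $t_i\le j<t_{i+1}$.*

*(iii) Let $\Psi_i$ be the map induced by $\Phi_i$ on $Z/Z_0$, with a fixed norm on this quotient. For some $\alpha<1$ and some positive vector $\chi$,*
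$$\mathbb E\big[\chi_{\eta(t_{i+1})}\|\Phi_i|_{Z_0}\|^2\mid\mathcal F_{t_i}\big]\le\alpha\chi_{\eta(t_i)},\qquad\mathbb E\big[\|\Psi_i\|^2\mid\mathcal F_{t_i}\big]\le\alpha .$$

*Then the filter is stable. This remains true for arbitrarily correlated noises that have bounded second moments and are independent of the link.*

*Proof.* Choose $\rho_1>\rho$ with $r_1\rho_1^2<1$. By (i), $\|\Phi(k,j)\|\le C\rho_1^{k-j}$ for $t_i\le j\le k\le t_{i+1}$.

Let $\ell$ be the time to the next cycle end. For $\zeta>1$ close to one, the conditional mean of $(\zeta\rho_1^2)^\ell$ is uniformly bounded. The conditional mean of $(\zeta^\ell-1)\rho_1^{2\ell}$ tends uniformly to zero as $\zeta\downarrow1$. We can therefore fix $\zeta>1$ so that (iii) holds with an extra factor $\zeta^\ell$ inside both expectations, for a larger $\alpha<1$.

Write $z\in Z$ as $z_0+z_1$, with $z_0\in Z_0$ and $z_1$ in a fixed complement normed as $Z/Z_0$. Put $V=\chi_\eta|z_0|^2+M|z_1|^2$. One cycle maps $(z_0,z_1)$ to $(\Phi_iz_0+Xz_1,\Psi_iz_1)$, where $\|X\|\le C\rho_1^\ell$. For every $\varepsilon>0$, this gives
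$$\mathbb E[\zeta^\ell V_{\rm new}\mid\mathcal F_{t_i}]\le(1+\varepsilon)\alpha\chi_\eta|z_0|^2+(C_\varepsilon+\alpha M)|z_1|^2 .$$
Taking $\varepsilon$ small and then $M$ large makes the right side at most $\alpha_1V$, with $\alpha_1<1$.

Fix $j$ and a unit vector $z$. By (ii), $\Phi(t_i,j)z\in Z$ whenever $t_i>j$. The first, partial cycle costs a bounded factor, so
$$\mathbb E\sum_{i:\,t_i>j}\zeta^{t_i-j}|\Phi(t_i,j)z|^2\le C .$$
The partial cycle ending at a given time $k$ costs another bounded factor. Thus $\mathbb E\|\Phi(k,j)\|^2\le C\zeta^{j-k}$.

The error $x(k)-\hat x(k)$ is a sum over $j\le k$ of terms $\Phi(k,j)\xi_j$. Here $|\xi_0|\le C(|x(0)|+|v(0)|)$, and $|\xi_j|\le C(|w(j-1)|+|v(j)|)$ for $j\ge1$. These bounds are independent of the link, so Minkowski's inequality gives a bounded MSE. ∎

For a sequence $(h_g)$, write $\langle h_g\rangle_\delta=\delta\sum_{g\ge1}(1-\delta)^gh_g$. The next proof uses the classical companding and dithering arguments. The times at which $\sin g\pi\theta$ is small need a separate count.

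**Lemma 2.** *Let $\theta$ be irrational and $\varepsilon>0$. There are $\delta_0>0$ and $K_1$ such that, for all $\delta\in(0,\delta_0)$ and $K\ge K_1$, some set $\mathcal K\subset\mathbb R$ of at most $K$ points satisfies*
$$\Big\langle\min_{\kappa\in\mathcal K}(\cos g\pi\theta-\kappa\sin g\pi\theta)^2\Big\rangle_\delta\le\frac{c_*+\varepsilon}{K^2}.$$

*Proof.* The quantity being averaged is $\sin^2(g\pi\theta)\operatorname{dist}(\cot g\pi\theta,\mathcal K)^2$. Fix a small $\epsilon_1>0$ and a large integer $i_0$. We split the times $g$ into two classes.

*Times with $\|g\theta\|_{\mathbb Z}>2^{-i_0}$.* Here $\cot g\pi\theta$ lies in a bounded interval. Partition it into finitely many intervals $I$. By Weyl's theorem and summation by parts,
$$\mu_I:=\big\langle\sin^2(g\pi\theta)\,\mathbf 1\{\cot g\pi\theta\in I\}\big\rangle_\delta\longrightarrow\frac1\pi\int_I\frac{dt}{(1+t^2)^2}\qquad(\delta\to0).$$
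Let $S=\sum_I(\mu_I|I|^2)^{1/3}$. For a fine partition and small $\delta$, we have $S^3/12\le c_*+\epsilon_1$.

Put $K_I=(1-2\epsilon_1)K(\mu_I|I|^2)^{1/3}/S$. Quantize $I$ by a grid of spacing $|I|/K_I$ with a uniformly random shift. This uses at most $K_I+2$ points. Every point of $I$ has mean squared distance $|I|^2/(12K_I^2)$ from the grid. For some choice of shifts, these times therefore contribute at most
$$\sum_I\frac{\mu_I|I|^2}{12K_I^2}\le\frac{c_*+\epsilon_1}{(1-2\epsilon_1)^2K^2}.$$

*The remaining times.* For $i\ge i_0$, let shell $i$ consist of the $g\ge1$ with $2^{-i-1}<\|g\theta\|_{\mathbb Z}\le2^{-i}$. Let $p_i$ be the $\langle\cdot\rangle_\delta$-average of its indicator. We claim that, for small $\delta$ and an absolute constant $C$,
$$S_1:=\sum_{i\ge i_0}p_i^{1/3}\le C\,2^{-i_0/3}. \tag{8}$$

Let $n_i(H)$ count the $g\le H$ in shell $i$. Let $\mathcal N(H,x)$ count the integers $|g|\le H$ with $\|g\theta\|_{\mathbb Z}\le x$. Then $n_i(H)\le\mathcal N(H,2^{1-i})$.

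Suppose shell $i$ contains some $g_0\le H$. At least half of the integers counted by $\mathcal N(H,2^{-i-2})$ are nonpositive. Adding $g_0$ to them gives integers $|g|\le H$ with $2^{-i-2}<\|g\theta\|_{\mathbb Z}\le2^{1-i}$. Hence
$$\mathcal N(H,2^{1-i})\ge\tfrac32\,\mathcal N(H,2^{-i-2}).$$
So $\mathcal N(H,2^{1-i})$ decreases geometrically along the indices $i$ with $n_i(H)>0$ in each residue class modulo $3$. For large $H$, Weyl's theorem then gives
$$\sum_{i\ge i_0}n_i(H)^{1/3}\le C\,\mathcal N(H,2^{1-i_0})^{1/3}\le C\,(H2^{-i_0})^{1/3}.$$
Finally, $p_i\le\delta\sum_{j\ge1}e^{1-j}n_i(j/\delta)$. Subadditivity of the cube root now yields (8).

Put $K_i=\epsilon_1Kp_i^{1/3}/S_1$. In shell $i$ we have $|\cot g\pi\theta|\le2^i$ and $|\sin g\pi\theta|\le\pi2^{-i}$. If $K_i\ge1$, use the midpoints of $\lfloor K_i\rfloor$ equal parts of $[-2^i,2^i]$. If $K_i<1$, use the point $0$, which costs at most $1$. In both cases, each time in the shell costs at most $4\pi^2/K_i^2$. The shells thus contribute at most
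$$\frac{4\pi^2S_1^3}{\epsilon_1^2K^2}\le\frac{\epsilon_1}{K^2},$$
provided $i_0$ was chosen large enough in terms of $\epsilon_1$.

Altogether we used at most $(1-\epsilon_1)K$ points plus a bounded number, which is at most $K$ for large $K$. Taking $\epsilon_1$ small completes the proof. ∎

A filter may use very large gains to store information in the subdominant part of its error. The next lemma shows that this does not help.

**Lemma 3.** *In case (b), let $K\to\infty$ along a sequence satisfying (6), and let $K^2\delta$ tend to a positive finite limit. Let $\mathcal G\subset E$ consist of $0$ and at most $K$ other vectors. For $\psi_0\in\mathbb R$ and $f\in F$, put*
$$\psi_g=\psi_0+g\pi\theta,\qquad s_g=\rho^{-g}LB^gf,\qquad h_g=\min_{G\in\mathcal G}\big|u(\psi_g)-G(\sin\psi_g+s_g)\big|^2 .$$
*Then, uniformly in $\mathcal G$, $\psi_0$ and $f$,*
$$\delta\sum_{K\le g\le K^3}(1-\delta)^gh_g\ge\frac{c_*-o(1)}{K^2}.$$

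*Proof.* Let $\sigma_g=\max_{0\le i<n}|s_{g+i}|$. By the Cayley–Hamilton theorem, $(s_g)$ satisfies a fixed linear recurrence whose roots lie in the open unit disc. Hence $\sigma_{g+j}\le C\beta^j\sigma_g$, where $C$ and $\beta<1$ depend only on the plant. Fix an integer $\ell\ge n$ with $C\beta^\ell\le1/10$, and let $i_*=\lfloor K^{3/2}\rfloor$.

*Case 1: $\sigma_{i_*\ell}\ge10$.* For $K\le i\le i_*$, choose $g_i\in[i\ell,i\ell+n)$ with $|s_{g_i}|=\sigma_{i\ell}$. These values are at least $10$ and decrease by a factor of at least $10$ at each step. So the numbers $a_i=|\sin\psi_{g_i}+s_{g_i}|$ satisfy $a_{i+1}\le a_i/8$.

If $h_{g_i}<1/4$, then some $G\in\mathcal G$ has $1/2<|G|a_i<3/2$. Each nonzero $G$ can satisfy this for at most one $i$. Hence $h_{g_i}\ge1/4$ for at least $i_*-2K$ indices. Since $\delta g_i\to0$ uniformly, the sum in the lemma is at least $C^{-1}K^{-1/2}$. This is more than required.

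*Case 2: $\sigma_{i_*\ell}<10$.* For large $K$ we then have $|s_g|\le1/q$ for all $g\ge2i_*\ell$. Consider a block of $q$ consecutive such times. Let $p/q$ be the convergent in (6), so that $|\theta-p/q|<q^{-2}$ and $\gcd(p,q)=1$. Modulo $\pi$, the angles $\psi_g$ of the block lie within $\pi/q$ of $q$ equally spaced points. We can therefore tile $\mathbb R/\pi\mathbb Z$ by arcs $J_g$ of length $\pi/q$, one for each $g$ in the block, with every point of $J_g$ within $2\pi/q$ of $\psi_g$.

Fix a small $\epsilon_1>0$, and let $\mathcal K$ be the set of second coordinates of the vectors in $\mathcal G$. Take $\psi\in J_g\cap[\epsilon_1,\pi-\epsilon_1]$. Replacing $(\psi_g,s_g)$ by $(\psi_g+\pi,-s_g)$ does not change $h_g$, so we may assume $|\psi_g-\psi|\le2\pi/q$. Then $a=\sin\psi_g+s_g$ equals $\sin\psi+O(1/q)$ and is positive for large $K$. Keeping only the second coordinate in $h_g$ gives
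$$\sqrt{h_g}\ge a\operatorname{dist}\Big(\frac{\cos\psi_g}{a},\mathcal K\Big)\ge\Big(1-\frac Cq\Big)\sin\psi\,\operatorname{dist}(\cot\psi,\mathcal K)-\frac Cq ,$$
where $C$ depends only on $\epsilon_1$.

Integrate over $\psi$, apply Minkowski's inequality, and substitute $t=\cot\psi$. This gives
$$\Big(\frac1q\sum_{g\in\text{block}}h_g\Big)^{1/2}\ge\Big(1-\frac Cq\Big)\Big(\frac1\pi\int_{|t|\le\cot\epsilon_1}\frac{\operatorname{dist}(t,\mathcal K)^2}{(1+t^2)^2}\,dt\Big)^{1/2}-\frac Cq .$$
We have $|\mathcal K|\le K+1$ and $1/q=o(1/K)$. By (1), the block average of $h_g$ is therefore at least $(c(\epsilon_1)-o(1))/K^2$, where
$$c(\epsilon_1)=\frac1{12\pi}\Big(\int_{|t|\le\cot\epsilon_1}\frac{dt}{(1+t^2)^{2/3}}\Big)^3 .$$

Sum over consecutive complete blocks in $[2i_*\ell,K^3]$. Since $\delta q\to0$, the weight $\delta(1-\delta)^g$ varies within a block by a factor $1+o(1)$. Since also $\delta i_*\to0$ and $\delta K^3\to\infty$, the blocks have total weight $1-o(1)$. The sum in the lemma is thus at least $(c(\epsilon_1)-o(1))/K^2$. Finally, $c(\epsilon_1)\to c_*$ as $\epsilon_1\to0$. ∎
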